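# Multiple importance sampling with unequal counts: sharp bounds for the balance heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much variance the balance heuristic can save when its $n$ techniques receive fractions $\alpha_i$ of $N$ independent samples instead of equal counts. For the one-sample estimator, Sbert, Havran and Szirmay-Kalos gave a bound that becomes an equality at equal counts. We replace it by the exact worst case, for every allocation and every value of the variance. We then treat the multi-sample estimator, for which the known additive term is $(n-1)\mu^2/N$ whatever the allocation. For a non-negative integrand with integral $\mu$ we prove
$$V[\hat F_{\rm eq}]\le n\alpha_{\max}V[\hat F]+\frac nN\,\frac{1-\rho}{2(1+\sqrt{3\rho}+\rho)}\,\mu^2,\qquad \rho=\frac{\alpha_{\min}}{\alpha_{\max}},$$
where both estimators use the balance heuristic. The function of $\rho$ is the best one valid for all $n$: for every $n\ge2$ and $0<\rho<1$, the inequality fails if $n/N$ is replaced by $(n-1)/N$. For two techniques we also find the exact multi-sample worst case.

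**Keywords:** Multiple importance sampling, Balance heuristic, Sample allocation, Monte Carlo

## 1 Introduction

*Multiple importance sampling* (MIS) [1, 2] estimates an integral from samples of several densities, usually combined with the *balance heuristic*. Giving every density the same number of samples is the common default. Its theoretical support is Theorem 9.5 of Veach's thesis [2], which limits the benefit of other counts to a factor $n$ and an additive term $(n-1)\mu^2/N$.

Sbert, Havran and Szirmay-Kalos [3] observed that this term has the same order in $N$ as the variances, and so can dominate the comparison. Their Theorem 1 gives the factor $n\alpha_{\max}$ and an additive term that disappears as the allocation becomes uniform. It concerns the *one-sample* estimator, which chooses a technique at random for each sample. It does not compare two *multi-sample* estimators, whose counts are fixed in advance.

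Other work bounds different quantities or changes the estimator. Sbert et al. [4] compare the one-sample and multi-sample models, and optimize the counts for fixed weights. Sbert and Elvira [5] bound the variance of the balance heuristic using weighted means of the variances of the individual techniques. Elvira et al. [6] and Mukerjee and Elvira [7] order several schemes that use the techniques equally often on average. Owen and Zhou [8] remove the additive term with optimal control variates, and He and Owen [9] show that the one-sample variance is convex in the allocation. Kondapaneni et al. [10] derive the optimal weights and point out that Veach's bounds require non-negative ones.

We sharpen Theorem 1 of [3] to an exact result and obtain its multi-sample counterpart. To our knowledge, no earlier comparison of this form between multi-sample estimators has an additive term that vanishes at equal counts. The one-sample inequality cannot simply be carried over: it is false in the multi-sample model for every $n\ge3$.

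Section 2 fixes the notation and recalls the known bounds. Section 3 treats the one-sample estimator. Section 4 proves the main theorem, and Section 5 refines it for small variances. Section 6 compares the constants and Section 7 concludes. Appendices A and B contain the remaining proofs, and Appendix C the extremal 1D examples.

## 2 MIS variance analysis

Let $p_1,\dots,p_n$, $n\ge2$, be probability densities, and take as domain the set where $\sum_ip_i>0$. We assume $\int f^2/\sum_ip_i<\infty$, so that all variances below are finite, and write $\mu=\int f$. Samples are independent. For a vector $a$ with positive entries, let $p_a=\sum_ia_ip_i$. Mean, variance and covariance under $p_i$ are denoted by $E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$. The indicator of $[j,j+1)$ is $\chi_j$.

### 2.1 Multi-sample balance heuristic

With $a_i$ samples $X_{ij}$ from $p_i$, the estimator and its variance are
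$$\hat F_a=\sum_{i=1}^n\sum_{j=1}^{a_i}\frac{f(X_{ij})}{p_a(X_{ij})},\qquad V_a=\sum_ia_i\operatorname{Var}_i\frac f{p_a}.\tag{1}$$
We use the second formula for positive real counts too. Since $V_{\lambda a}=V_a/\lambda$, all rational proportions can be realized with integer counts.

To compare counts $a$ with reference counts $b$, put
$$N=\sum_ib_i,\qquad M=\max_i\frac{a_i}{b_i},\qquad \rho=\frac1M\min_i\frac{a_i}{b_i},\qquad \Gamma=\Big(\frac1{b_{\min}}-\frac1N\Big)\mu^2 .$$
The main case is $a_i=\alpha_iN$ and $b_i=N/n$, where we call the estimators $\hat F$ and $\hat F_{\rm eq}$. There $M=n\alpha_{\max}$, $\rho=\alpha_{\min}/\alpha_{\max}$ and $\Gamma=(n-1)\mu^2/N$.

### 2.2 One-sample balance heuristic

For a positive probability vector $\alpha$, the estimator $f(X)/p_\alpha(X)$ with $X\sim p_\alpha$ has variance
$$v_\alpha=\int\frac{f^2}{p_\alpha}-\mu^2 .$$

### 2.3 Known bounds

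For uniform $\beta$ and $M=\max_i\alpha_i/\beta_i$, Theorem 1 of [3] states
$$v_\beta\le Mv_\alpha+(M-1)\mu^2.\tag{2}$$
Its proof applies to any positive probability vector $\beta$.

For $f\ge0$, Theorem 9.2 of [2] gives $V_b\le V[F]+\Gamma$ for every MIS estimator $F$ with counts $b$ and non-negative weights. Take for $F$ the estimator with counts $b$ that keeps the weights $a_ip_i/p_a$. Its variance is at most $MV_a$, so
$$V_b\le MV_a+\Gamma.\tag{3}$$
Keeping the weights fixed avoids the objection raised in [3] to the proof of Veach's Theorem 9.5. Equations 2 and 3 are the bounds that we improve.

## 3 The exact bound for the one-sample estimator

Let $\alpha,\beta$ be positive probability vectors, $r_i=\alpha_i/\beta_i$ and $M=\max_ir_i$. Define
$$H(\lambda)=\Big(\sum_i\frac{\alpha_i}{\lambda-r_i}\Big)^{-1}\ \ (\lambda>M),\qquad H(M)=0,\qquad \alpha_*=\sum_{i:\,r_i=M}\alpha_i .$$

**Theorem 1** *For $f$ of any sign,*
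$$v_\beta\le\inf_{\lambda\ge M}\big\{\lambda v_\alpha+(\lambda-1-H(\lambda))\mu^2\big\}.\tag{4}$$
*For all $\alpha,\beta$ and all prescribed values $\mu>0$ and $v_\alpha\ge0$, equality holds for some densities and some $f\ge0$. The bound is strictly smaller than Eq. 2 exactly when $v_\alpha<(1/\alpha_*-1)\mu^2$.*

*Proof* Fix $\lambda>M$. The ratio $R=p_\alpha/p_\beta$ is the average of the $r_i$ with weights $\beta_ip_i/p_\beta$. The function $\psi(r)=r/(\lambda-r)$ is convex on $(0,\lambda)$, so Jensen's inequality gives
$$\int\psi(R)p_\beta\le\sum_i\beta_i\psi(r_i)=1/H(\lambda).$$
By the Cauchy–Schwarz inequality,
$$H(\lambda)\mu^2\le\int\frac{f^2}{\psi(R)p_\beta}=\int f^2\Big(\frac\lambda{p_\alpha}-\frac1{p_\beta}\Big)=\lambda v_\alpha-v_\beta+(\lambda-1)\mu^2 .$$
The case $\lambda=M$, which is Eq. 2, follows by continuity. This proves Eq. 4.

For equality, scale to $\mu=1$ and let $p_i=\chi_i$. With $f=H(\lambda)\psi(R)p_\beta$, both inequalities above are equalities. The resulting $v_\alpha$ is continuous in $\lambda$, with limits $1/\alpha_*-1$ at $M$ and $0$ at infinity. Thus it takes all values in between.

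The value $0$ is obtained with $f=p_\alpha$, for which $v_\beta=\sum_i\alpha_ir_i-1=\lim_{\lambda\to\infty}(\lambda-1-H(\lambda))$. Every value $v_\alpha\ge1/\alpha_*-1$ is obtained by a density $f$ supported on the intervals with $r_i=M$, and such an $f$ gives equality in Eq. 2.

Finally, the expression in braces has right derivative $v_\alpha-(1/\alpha_*-1)\mu^2$ at $\lambda=M$. When this is negative, the infimum is strictly below Eq. 2. □

In particular, for uniform $\beta$ and $v_\alpha=0$, the worst case is $n\sum_i(\alpha_i-1/n)^2\mu^2$. This is quadratic in the departure from equal counts, whereas Eq. 2 is linear in it.

## 4 A sharp bound for the multi-sample estimator

Define
$$K=2(1+\sqrt{3\rho}+\rho),\qquad c(\rho)=\frac{1-\rho}{K}.$$

**Theorem 2** *For $f\ge0$ and all positive counts $a,b$,*
$$V_b\le MV_a+c(\rho)\frac{\mu^2}{b_{\min}}.\tag{5}$$
*Conversely, for every $b$ and every $0<\rho<1$ there are counts $a$ with this value of $\rho$, densities, and $f\ge0$ such that*
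$$V_b>MV_a+c(\rho)\Big(\frac1{b_{\min}}-\frac1N\Big)\mu^2.\tag{6}$$

**Corollary 1** *For $f\ge0$,*
$$V[\hat F_{\rm eq}]\le n\alpha_{\max}V[\hat F]+\frac nN\,\frac{\alpha_{\max}-\alpha_{\min}}{2\big(\alpha_{\max}+\sqrt{3\alpha_{\max}\alpha_{\min}}+\alpha_{\min}\big)}\,\mu^2 .$$
*For each $n\ge2$ and each value of $\alpha_{\min}/\alpha_{\max}$ in $(0,1)$, the statement with $(n-1)/N$ in place of $n/N$ is false.*

We first write $V_b-MV_a$ as a sum over techniques. We then add terms with sum zero, chosen so that each technique can be bounded separately.

### 4.1 The difference of the variances

If $\rho=1$, then $V_b=MV_a$. Assume $\rho<1$, and from now on write
$$r_i=\frac{a_i}{Mb_i}=\rho+(1-\rho)\theta_i,\qquad 0\le\theta_i\le1 .$$
Introduce the functions
$$h=\frac f{p_b},\qquad g=\frac{Mf}{p_a},\qquad w=\frac{\sum_ib_i\theta_ip_i}{p_b},\qquad s=wg,\qquad t=(1-w)g .$$
Since $p_a/M=(\rho+(1-\rho)w)p_b$, we have $g=s+t$ and $h=s+\rho t$. If $f\ge0$, then $s,t\ge0$. Equation 1 reads
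$$V_b=\sum_ib_i\operatorname{Var}_ih,\qquad MV_a=\sum_ib_ir_i\operatorname{Var}_ig.\tag{7}$$

Let $\delta_i=\theta_it-(1-\theta_i)s=(\theta_i-w)g$. Then $\sum_ib_ip_i\delta_i=0$ pointwise, and hence
$$\sum_ib_iE_i[\delta_i\Phi]=0\qquad\text{for every }\Phi\in L^2(p_b).\tag{8}$$
Finally, put $S_i=E_is$, $T_i=E_it$, $d_i=E_i\delta_i$, and
$$Q_i=(1-\theta_i)\operatorname{Var}_is+(\theta_i+\rho)\operatorname{Var}_it,\qquad \Delta=\frac{V_b-MV_a}{1-\rho}.$$

**Lemma 1** *For $f$ of any sign,*
$$\sum_ib_id_i=0,\qquad \mu=\sum_ib_i(S_i+\rho T_i),\qquad \Delta=\sum_ib_i(2S_id_i-Q_i).$$

*Proof* The first identity is Eq. 8 with $\Phi=1$, and the second is $\mu=\int hp_b$. For the third, use the identity of quadratic forms in $(s,t)$
$$\frac{(s+\rho t)^2-r_i(s+t)^2}{1-\rho}=-2s\delta_i-(1-\theta_i)s^2-(\theta_i+\rho)t^2 .$$
Apply it to the centered variables under each $p_i$. By Eq. 7,
$$\Delta=\sum_ib_i\big(-2\operatorname{Cov}_i(s,\delta_i)-Q_i\big).$$
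Equation 8 with $\Phi=s$ gives $\sum_ib_i\operatorname{Cov}_i(s,\delta_i)=-\sum_ib_iS_id_i$. □

### 4.2 Proof of the bound

We will use Eq. 8 with the function
$$\varphi(t)=\frac1{\sqrt3}\Big(5-\frac2t\Big)_+\quad(t>0),\qquad\varphi(0)=0,$$
where $x_+=\max(x,0)$. It is bounded, non-negative and non-decreasing, and $t\varphi(t)\ge(5t-2)/\sqrt3$. The following property is proved in Appendix A.

**Lemma 2** *All square-integrable random variables $u,t\ge0$ satisfy*
$$2E[u\varphi(t)]\le E[u^2]+(Eu)^2+\operatorname{Var}t+2Et .$$

*Proof of Theorem 2* Since $\sum_ib_id_i=0$, we have $\max_id_i\ge0$. If this maximum is zero, all $d_i$ vanish and Lemma 1 gives $\Delta\le0$. Otherwise, multiply $f$ by a positive constant so that $\max_id_i=1$. This is allowed because Eq. 5 is homogeneous in $f$.

By Lemma 1 and Eq. 8 with $\Phi=\varphi(t)$, we have $2\mu-\Delta=\sum_ib_iL_i$, where
$$L_i=2S_i(1-d_i)+2d_i+2\rho T_i+Q_i+2\sqrt\rho\,E_i[\delta_i\varphi(t)] .$$
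We claim that
$$L_i\ge0\ \text{ for all } i,\qquad L_i\ge K\ \text{ if } d_i=1.\tag{9}$$

Fix $i$ and drop it from the notation. Write $\varphi=\varphi(t)$, $P=E\varphi$, and
$$U=\operatorname{Var}s-2\sqrt\rho\operatorname{Cov}(s,\varphi)+\rho(\operatorname{Var}t+2T).$$
Lemma 2 with $u=\varphi$ gives $\operatorname{Var}\varphi\le\operatorname{Var}t+2T$. Hence $U\ge\operatorname{Var}(s-\sqrt\rho\,\varphi)\ge0$. Lemma 2 with $u=s/\sqrt\rho$ gives
$$U+2S^2-2\sqrt\rho\,SP\ge0.\tag{10}$$
Next,
$$E[\delta\varphi]=dP+\theta\operatorname{Cov}(t,\varphi)-(1-\theta)\operatorname{Cov}(s,\varphi).$$
Together with $\theta+\rho\ge(1-\theta)\rho$, this yields
$$L\ge2S(1-d)+2d+2\rho\theta T+(1-\theta)U+2\sqrt\rho\,\big(dP+\theta\operatorname{Cov}(t,\varphi)\big).\tag{11}$$
Here $\operatorname{Cov}(t,\varphi)\ge0$, because $\varphi$ is non-decreasing. Recall that $d=\theta T-(1-\theta)S\le1$. There are three cases.

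*Case $0\le d<1$.* Every term on the right of Eq. 11 is non-negative.

*Case $d<0$.* Then $S>0$ and $1-\theta\ge|d|/S$. Also $S+d=\theta(S+T)\ge0$. Equations 11 and 10 give
$$L\ge2S|d|+\frac{|d|}SU-2\sqrt\rho\,|d|P=\frac{|d|}S\big(2S^2+U-2\sqrt\rho\,SP\big)\ge0 .$$

*Case $d=1$.* Then $\theta T\ge1$, so $T\ge1$ and $\theta\ge1/T$. Therefore
$$P+\theta\operatorname{Cov}(t,\varphi)\ge\frac{E[t\varphi]}T\ge\frac{5T-2}{\sqrt3\,T}\ge\sqrt3 .$$
Equation 11 gives $L\ge2+2\rho+2\sqrt{3\rho}=K$.

This proves Eq. 9. At least one $d_i$ equals 1, so
$$\Delta\le2\mu-b_{\min}K\le\frac{\mu^2}{b_{\min}K},$$
which is Eq. 5. Equation 6 is proved in Example 1 of Appendix C. □

### 4.3 Discussion

Since $c(\rho)<1/2$ and $N\ge2b_{\min}$, Eq. 5 is strictly stronger than Eq. 3 for all counts when $\mu>0$. Its additive term tends to zero as the two allocations approach each other.

The factor $M$ cannot be reduced, whatever multiple of $\mu^2$ is added. Indeed, take $p_i=\chi_i$ and let $f$ be supported on an interval with $a_i/b_i=M$. Then $V_b=MV_a$, and this value can be arbitrarily large with $\mu=1$.

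The roles of $a$ and $b$ may be exchanged, so the theorem also limits the harm done by an inaccurate allocation. Their totals need not agree, so it applies equally to allocations with the same cost.

## 5 Bounds for small variances

When $V_a$ is small compared with $\Gamma$, more can be said by comparing standard deviations. Write
$$A=\sqrt{MV_a},\qquad B=\sqrt{V_b},\qquad\gamma=\frac{1-\rho}{2(1+\rho)} .$$

**Theorem 3** *For $f\ge0$ and all positive counts $a,b$,*
$$B-A\le\frac{1-\rho}2\Big(\sqrt{A^2+\Gamma}-A\Big).\tag{12}$$

**Theorem 4** *Let $b_i=N/n$ for all $i$. For all counts $a$ and all prescribed values $\mu>0$ and $A\ge0$, there are densities and $f\ge0$ with*
$$B-A=\gamma\Big(\sqrt{A^2+\frac{n\mu^2}{2N}}-A\Big).\tag{13}$$
*If $n=2$, the right side of Eq. 13 bounds $B-A$ for all densities and for $f$ of any sign. It is then the exact worst case.*

The upper bounds are proved in Appendix B. Equality in Eq. 13 is shown in Example 2 of Appendix C.

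### 5.1 Discussion

Let the reference counts be equal. Then $\Gamma\le2\cdot n\mu^2/(2N)$, and $u\mapsto\sqrt{A^2+u}-A$ is increasing, concave and zero at $0$. The right side of Eq. 12 is therefore at most $2(1+\rho)\le4$ times that of Eq. 13. So for $f\ge0$ the worst case of $B-A$ is determined within a factor 4, for every $n$, every allocation and every variance.

For $n=2$ we have $\gamma=\alpha_{\max}-1/2$ and $B\le(1-\gamma)A+\gamma\sqrt{A^2+\mu^2/N}$. Convexity of the square gives
$$V[\hat F_{\rm eq}]\le2\alpha_{\max}V[\hat F]+\frac{2\alpha_{\max}-1}{2N}\mu^2.\tag{14}$$
The additive term is half of the one that Eq. 2 gives for $N$ samples.

For any $n$, letting $A\to\infty$ in Eq. 13 gives
$$V_b-MV_a\longrightarrow\frac{n(1-\rho)}{4(1+\rho)}\,\frac{\mu^2}N.\tag{15}$$
Thus Eq. 14 is sharp for each allocation. Moreover, for each individual allocation, the additive term of Corollary 1 is at most twice the best possible one.

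Equation 15 also shows that Eq. 2 fails in the multi-sample model. For $\alpha\propto(1,\dots,1,\rho)$ with $\rho<1$, we have $n\alpha_{\max}-1=(1-\rho)/(n-1+\rho)$. The coefficient in Eq. 15 is this number multiplied by
$$\frac{n(n-1+\rho)}{4(1+\rho)}\ge\frac{n^2}8,$$
which exceeds 1 for $n\ge3$.

## 6 Results

Table 1 compares the coefficients $C$ in $V[\hat F_{\rm eq}]\le n\alpha_{\max}V[\hat F]+C\mu^2/N$, for $f\ge0$. The new coefficient comes from Eq. 14 in the first row and from Corollary 1 in the others. The lower bounds hold for the listed allocations. They come from Eq. 15 in the first two rows and from Eq. 17 in the last two.

**Table 1** Coefficient of the additive term

| $n$ | Allocation | Known (Eq. 3) | New | Lower bound |
|---|---|---|---|---|
| 2 | $11:9$ | 1 | 0.05 | 0.05 |
| 3 | $4:3:3$ | 2 | 0.116 | 0.107 |
| 10 | $3:1:\dots:1$ | 9 | 1.429 | 1.363 |
| 100 | $4:3:\dots:3$ | 99 | 3.847 | 3.834 |

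Up to order, the second row is the zero-variance allocation of Example 4 in [3]. In the one-sample model with $v_\alpha=0$, Eq. 2 gives $0.2\mu^2$ for this allocation, while the exact worst case from Theorem 1 is $0.02\mu^2$.

## 7 Conclusions

We have determined exactly how much the balance heuristic can gain over equal counts in the one-sample model, and in the multi-sample model with two techniques. For any number of techniques and non-negative integrands, we have proved a multi-sample bound with the optimal factor. Its additive term is optimal within the ratio $n/(n-1)$ among terms that depend on the allocation only through $\alpha_{\min}/\alpha_{\max}$. The multi-sample results assume that both estimators use the balance heuristic. The exact multi-sample worst case for a given allocation with $n\ge3$ remains open.

## Appendix A: Proof of Lemma 2

We first show that, for $t\ge0$,
$$\varphi(t)^2\le t^2+2t,\qquad(\varphi(t)-1)_+^2\le\min(t^2,t).\tag{16}$$
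Both are trivial for $t\le2/5$, where $\varphi=0$. For $t>2/5$,
$$3t^2\big(t^2+2t-\varphi(t)^2\big)=(t-1)^2(3t^2+12t-4)\ge0 .$$
This proves the first inequality, and hence $\varphi(t)\le t+1$. By the inequality of arithmetic and geometric means,
$$\frac{\sqrt t}2+\frac{\sqrt t}2+\frac2{\sqrt3\,t}\ge3(2\sqrt3)^{-1/3}>1.9>\frac5{\sqrt3}-1 .$$
Thus also $\varphi(t)\le1+\sqrt t$, and Eq. 16 follows.

Now let $T=Et$ and $J=2E[u\varphi]-E[u^2]-(Eu)^2$. For any real $\sigma$ we have $(Eu)^2\ge2\sigma Eu-\sigma^2$. Since $u\ge0$,
$$J\le\sigma^2+E\big[2u(\varphi-\sigma)-u^2\big]\le\sigma^2+E\big[(\varphi-\sigma)_+^2\big] .$$

If $T\ge1$, take $\sigma=1$. Equation 16 gives $J\le1+T\le2T$.

If $T<1$, take $\sigma=T$. Convexity in $\sigma$ and Eq. 16 give
$$(\varphi-T)_+^2\le(1-T)\varphi^2+T(\varphi-1)_+^2\le t^2+2(1-T)t .$$
Hence $J\le T^2+E[t^2]+2(1-T)T=\operatorname{Var}t+2T$. □

## Appendix B: Proofs for Section 5

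Both upper bounds are trivial for $\rho=1$. For $\rho<1$ we use the notation of Section 4.1 and set
$$x=\frac{B-A}{1-\rho},\qquad e_i=\frac{\sqrt{\operatorname{Var}_ih}-\sqrt{r_i\operatorname{Var}_ig}}{1-\rho}.$$
Then $\Delta=2Ax+(1-\rho)x^2$. Equation 7 and the triangle inequality give $\sum_ib_ie_i^2\ge x^2$. We also use $(1-\rho)s=h-\rho g$ and $(1-\rho)t=g-h$.

*Proof of Theorem 3* Expanding $Q_i$ gives
$$(1-\rho)^2Q_i=(1+\rho)\big(\operatorname{Var}_ih+r_i\operatorname{Var}_ig\big)-2(r_i+\rho)\operatorname{Cov}_i(h,g).$$
We have $(1+\rho)\sqrt{r_i}-(r_i+\rho)=(1-\sqrt{r_i})(\sqrt{r_i}-\rho)\ge0$. The Cauchy–Schwarz inequality therefore gives $Q_i\ge(1+\rho)e_i^2$.

Let $y_i=S_i+d_i=\theta_iE_ig\ge0$ and $Y=\sum_ib_iy_i$. Lemma 1 gives $Y=\sum_ib_iS_i\le\mu$, and clearly $y_i\le Y/b_{\min}$. Using $\sum_ib_id_i=0$,
$$\sum_ib_iS_id_i=\sum_ib_id_i\Big(y_i-\frac YN-d_i\Big)\le\frac14\sum_ib_i\Big(y_i-\frac YN\Big)^2=\frac14\Big(\sum_ib_iy_i^2-\frac{Y^2}N\Big)\le\frac\Gamma4 .$$
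Lemma 1 now yields $\Delta+(1+\rho)x^2\le\Gamma/2$, that is, $x^2+Ax\le\Gamma/4$. Solving for $x$ gives Eq. 12. □

*Proof of the upper bound in Theorem 4* By scaling and relabeling, take $b=(1,1)$ and $(\theta_1,\theta_2)=(1,0)$. Then $\delta_1=t$ and $\delta_2=-s$. Write $\tau=T_1$. Equation 8 with $\Phi=1$ and with $\Phi=t$ gives
$$S_2=\tau,\qquad\tau T_2=\tau^2+\operatorname{Var}_1t-\operatorname{Cov}_2(s,t).$$
By Lemma 1, $\mu=S_1+(1+\rho)\tau+\rho T_2$ and $\Delta=2\tau(S_1-\tau)-Q_1-Q_2$. Eliminating $S_1$ and $\tau T_2$, we obtain
$$\Delta=2\tau\mu-4(1+\rho)\tau^2-W_1-W_2,$$
where
$$W_1=(1+3\rho)\operatorname{Var}_1t,\qquad W_2=\operatorname{Var}_2s-2\rho\operatorname{Cov}_2(s,t)+\rho\operatorname{Var}_2t .$$
Since $r_1=1$ and $(1-\rho)t=g-h$, we have $W_1\ge(1+3\rho)e_1^2$. Next,
$$(1-\rho)^2W_2=(1+3\rho)\big(\operatorname{Var}_2h+\rho\operatorname{Var}_2g\big)-2\rho(3+\rho)\operatorname{Cov}_2(h,g).$$
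Here $r_2=\rho$ and $(1+3\rho)\sqrt\rho-\rho(3+\rho)=\sqrt\rho\,(1-\sqrt\rho)^3\ge0$, so $W_2\ge(1+3\rho)e_2^2$. It follows that
$$2Ax+2(1+\rho)x^2=\Delta+(1+3\rho)x^2\le2\tau\mu-4(1+\rho)\tau^2\le\frac{\mu^2}{4(1+\rho)} .$$
Hence $2(1+\rho)x\le\sqrt{A^2+\mu^2/2}-A$, as claimed. The sign of $f$ was not used. □

## Appendix C: Extremal 1D examples

### Example 1

We prove Eq. 6. Scale and relabel so that $b_1=b_{\min}=1$. Let $k=N-1$ and $a=(1,\rho b_2,\dots,\rho b_n)$, so that $M=1$. Put
$$y=\frac1{\sqrt{3\rho}+1/k},\qquad q=\frac yk\in(0,1).$$
For $0<\varepsilon<1$ and $0\le z\le1$, take
$$p_1=(1-\varepsilon)\chi_0+\varepsilon\chi_1,\qquad p_i=q\chi_0+(1-q)\chi_2\ \ (i\ge2),\qquad f=z\chi_0+(1-z)\chi_1 .$$
Then $\mu=1$. For counts $(1,\kappa b_2,\dots,\kappa b_n)$, Eq. 1 gives the variance
$$\varepsilon(1-\varepsilon)\Big(\frac{1-z}\varepsilon-\frac z{1-\varepsilon+\kappa y}\Big)^2+\frac{\kappa y(1-q)z^2}{(1-\varepsilon+\kappa y)^2}.$$
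Its divergent term $(1-\varepsilon)(1-z)^2/\varepsilon$ does not depend on $\kappa$.

Let $u_\kappa=1/(1+\kappa y)$ and $D=u_\rho-u_1>0$. Subtract the case $\kappa=\rho$ from the case $\kappa=1$ and use $\kappa yu_\kappa^2=u_\kappa(1-u_\kappa)$. This gives
$$\lim_{\varepsilon\to0}(V_b-V_a)=D(2z-Gz^2),\qquad G=2-(1-q)(u_1+u_\rho-1)\ge1 .$$
Choose $z=1/G$, so that the limit is $D/G$. From $D=(1-\rho)yu_1u_\rho$ and $u_1+u_\rho-1=(1-\rho y^2)u_1u_\rho$, we find
$$\frac{(1-\rho)G}D=2(1+\rho)+\frac{1+q}y+(3-q)\rho y .$$
Here $(1+q)/y=\sqrt{3\rho}+2/k$ and $3\rho y\le\sqrt{3\rho}$. Since $K>2$,
$$\lim_{\varepsilon\to0}(V_b-V_a)\ge\frac{1-\rho}{K+2/k}>c(\rho)\,\frac k{k+1}.\tag{17}$$
As $k/(k+1)=1/b_{\min}-1/N$, Eq. 6 holds for all small $\varepsilon$.

### Example 2

We prove Eq. 13. By scaling and relabeling, take $\mu=1$, all $b_i=1$, $a_1=M=1$ and $a_2=\rho$. For $1/3\le q<1$, put
$$g_0=\frac{1+q}{4q(1+\rho)}\le\frac1{1+\rho},\qquad z=(q+\rho)g_0<1,$$
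and take
$$p_1=q\chi_0+(1-q)\chi_1,\qquad p_2=\chi_0,\qquad p_i=\chi_2\ \ (i\ge3),\qquad f=z\chi_0+(1-z)\chi_1 .$$
Only the first technique contributes to either variance. On $[1,2)$, both $f/p_a$ and $f/p_b$ equal
$$\frac{1-z}{1-q}=g_0+\frac{3q-1}{4q(1-q)} .$$
On $[0,1)$, they equal $g_0$ and $g_0-\gamma/(2q)$, respectively. Hence
$$A=\frac{3q-1}{4\sqrt{q(1-q)}},\qquad B-A=\frac\gamma2\sqrt{\frac{1-q}q},\qquad\sqrt{A^2+\frac12}=\frac{1+q}{4\sqrt{q(1-q)}} .$$
These values satisfy Eq. 13, and $A$ runs through $[0,\infty)$ as $q$ runs through $[1/3,1)$.

For $n\ge3$, replacing $f$ by $f-\chi_2$ leaves both variances unchanged and makes $\mu=0$. So the hypothesis $f\ge0$ cannot be dropped from Theorems 2 and 3.
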